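# BoxTail: Scoring and Detection of Dense Subgraphs at the Clique Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

How long does it take to find out how surprising a dense subgraph is? Let $p$ be the probability that a random set of $k$ nodes of an $n$-node graph spans at least as many edges as a given set of $k$ nodes. Monte Carlo needs about $1/p$ samples to estimate $p$ to small relative error. We identify the best exponent $\beta$ in a worst-case randomized running time $\mathrm{poly}(n)\,p^{-\beta}$. The answer is in terms of the clique exponent $\gamma$, the infimum of the constants for which $r$-cliques in $N$-node graphs can be detected in time $N^{\gamma r}$. It is known that $\gamma<0.791$.

(a) Over all graphs and all $k$, the best exponent is exactly $\gamma$. The same holds for the degree-corrected edge count, and for the class of quadratic permutation statistics with polynomially bounded integer weights.

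(b) Fix $\kappa,\alpha\in(0,1)$. For the edge count in simple graphs of maximum degree at most $(n/k)^\kappa$, with $k\le n^\alpha$, the best exponent is exactly $\gamma\kappa$.

Both results are unconditional equivalences with clique detection.

## Introduction

A group of $k$ accounts has many links among its members. Should we be surprised? Hooi et al. (2020) answer by comparing the group with random $k$-sets from the same graph, so that its score is a tail probability $p$. The interesting groups have tiny $p$, which makes direct sampling expensive. Their TellTail method instead fits a generalized Pareto tail and extrapolates. Its consistency theorem concerns fixed $k$ and $n\to\infty$, for graphs drawn from a model.

This leaves open what it costs to compute the score on a given graph, with a guarantee. Our contributions are as follows.

- **General graphs.** For every $\eta>0$, we estimate $p$ within a factor $1\pm\epsilon$ in time $(n/\epsilon)^{O(1)}p^{-\gamma-\eta}$, for all $k$. We also find a $k$-set in the top $q$ fraction in time $n^{O(1)}q^{-\gamma-\eta}$.
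- **Sparse graphs.** For the edge count in simple graphs of maximum degree at most $(n/k)^\kappa$, with $k\le n^\alpha$, the scoring exponent drops to $\gamma\kappa+\eta$.
- **Permutation tests.** The general algorithm handles every permutation statistic of fixed degree $d$ with polynomially bounded integer weights. Its exponent is that of clique detection in $d$-uniform hypergraphs.
- **Optimality.** None of these exponents can be lowered without lowering the corresponding clique exponent.

The main tool is an isolation lemma for arbitrary sets of permutations. Split the positions at random into $r$ blocks, and sample somewhat fewer than $p^{-1/r}$ arrangements of each block. The combinations of these arrangements form a *box*. For almost every member of an event of probability $p$, a random box through that member is likely to contain no other. Searching a box is a clique problem.

## Related Work

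**Many solutions.** The closest work is by Censor-Hillel, Even, and Vassilevska Williams (2025), who build on (Dell, Lapinskas, and Meeks 2022) and (Tětek 2022). For *fixed* $k$, they approximately count $k$-cliques in time $n^{O(1)}p^{-\omega/3}$, where $p$ is the density of cliques and $\omega$ is the matrix multiplication exponent. Their general reduction makes $(k\log n)^{O(k^3)}/\epsilon^{2k}$ queries, so it does not cover sizes such as $k=\sqrt n$.

Cardinal, Nummenpalo, and Welzl (2017) beat rejection sampling for 2-SAT. For finding vertex covers, they obtain an exponent of order $1/\log(n/k)$. We know of no earlier bound $\mathrm{poly}(n)\,p^{-\beta}$ with $\beta<1$ for subgraph scores over all graphs and sizes. Multilevel splitting is a practical approach to small permutation $p$-values (Golikov et al. 2026).

**Ingredients.** Reducing a search over split lists to clique detection is due to (Nešetřil and Poljak 1985; Williams 2005). Recombining samples of separate blocks is the idea behind product-form estimators (Aitchison 2019; Kuntz, Crucinio, and Johansen 2022). Isolation goes back to (Valiant and Vazirani 1986), and the link between sample size and relative entropy is developed in (Chatterjee and Diaconis 2018). Other tools are credited where we use them.

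## Problem Definitions and Main Results

Let $G$ be a simple graph with $n$ nodes and $m\geq1$ edges. The *mass* $e(S)$ is the number of edges inside $S$. The *adjusted mass* is $\tilde e(S)=e(S)-\mathrm{vol}(S)^2/(4m)$, where $\mathrm{vol}(S)$ is the sum of the degrees in $S$. Let $T$ be a uniformly random $k$-set. Logarithms are natural unless a base is shown.

**Problem 1 (Scoring).** Given $G$, a $k$-set $S$, and $\epsilon\in(0,1)$, estimate $p=\Pr[e(T)\ge e(S)]$ within a factor $1\pm\epsilon$.

**Problem 2 (Detection).** Given $G$, $k$, and $q\in(0,1)$, find a $k$-set $S$ with $\Pr[e(T)>e(S)]\le q$.

Both problems also have a version for $\tilde e$. The *exponent* of Scoring on a class of inputs is the infimum of all $\beta$ such that a randomized algorithm succeeds with probability $2/3$ within time $(n/\epsilon)^{O(1)}p^{-\beta}$. For Detection, the time is $n^{O(1)}q^{-\beta}$. The degree of the polynomial may depend on $\beta$ and on the class, but not on $k$.

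For $d\ge2$, let $\gamma_d$ be the infimum of $c/r$ over all integers $r>d$ and reals $c\ge d$ such that $r$-cliques in $d$-uniform $N$-node hypergraphs can be detected in randomized time $O(N^c)$. Write $\gamma=\gamma_2$.

Triangle detection gives $\gamma\le\omega/3<0.791$ (Alman et al. 2025). The announced bound $\omega\le9/4$ (OpenAI 2026) gives $\gamma\le3/4$. Recent preprints also give $\gamma_d<1$ for $d\ge3$ (Alman et al. 2026; Fischer 2026). Our proofs use none of these bounds.

**Theorem 1 (General Graphs).** *Over all graphs and all $k$, Scoring and Detection have exponent exactly $\gamma$, both for mass and for adjusted mass.*

**Theorem 2 (Sparse Graphs).** *Fix $\kappa,\alpha\in(0,1)$. Over inputs with $k\le n^\alpha$ and maximum degree at most $(n/k)^\kappa$, Scoring for mass has exponent exactly $\gamma\kappa$.*

Both rest on a result about permutations. Let $P$ be the uniform measure on permutations $\sigma$ of $[n]$, with $n\ge2$. A *statistic of degree $d$* is a sum
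$$F(\sigma)=\sum_{I\subseteq[n],\ |I|\le d}w_I(\sigma|_I),$$
given by tables of integers of absolute value at most $W$, where $W\ge1$.

**Theorem 3 (Permutation Statistics).** *Fix $d\ge2$ and $\eta>0$. There are a constant $C$ and an algorithm, BoxTail, with the following guarantee. Its input is a statistic $F$ of degree $d$, a set of target values, numbers $q,\epsilon\in(0,1]$, and a subroutine for a function $f$ from permutations to $[0,1]$. Let $A$ be the event that $F$ takes a target value, and let $p=P(A)$. With probability at least $9/10$, BoxTail estimates $\mathbb E[1_Af]$ within $\epsilon\max(p,q)$, using at most*
$$(nW/\epsilon)^C\max(p,q)^{-\gamma_d-\eta}$$
*steps and calls to $f$. It outputs $0$ unless it has found a member of $A$. The guarantee is false if $\gamma_d$ is replaced by a smaller number.*

Taking $f=1$ and $q=1/n!$ gives a relative-error estimate of $p$. We reduce failure probabilities by taking medians, without further comment.

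## BoxTail: Estimator for $p$

Fix $r\ge2$ and $N\ge1$. Draw a uniform permutation $\sigma$ and an independent uniform coloring $\chi:[n]\to[r]$. Put $I_a=\chi^{-1}(a)$. For each color $a$, make a list of $N$ bijections from $I_a$ to $\sigma(I_a)$. The first is $\sigma|_{I_a}$, and the others are independent and uniform.

Choosing one entry from each list gives a permutation. The $N^r$ choices are the *points* of the box, and a point is a *hit* if its permutation is in $A$. Given $\chi$ and the sets $\sigma(I_a)$, all entries are independent and uniform, so all points play the same role.

If $\sigma$ is prescribed instead of random, the box is *planted at* $\sigma$. Let $g(\sigma)$ be the probability that such a box has no hit other than the point $(1,\dots,1)$.

**Lemma 1 (Isolation).** *Fix $r\ge2$ and $0<\zeta\le1/r$. There is $C$ such that, for all $\epsilon,u\in(0,1]$ and*
$$N=\lceil(\epsilon/n)^Cu^{-1/r+\zeta}\rceil,$$
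*every set $A$ of permutations with $P(A)\le u$ satisfies $P\{\sigma\in A:g(\sigma)<1/2\}\le\epsilon u$.*

We prove this in the next section. We first derive the algorithm.

*Proof of the upper bound in Theorem 3.* Choose $r>d$ and a clique algorithm with time $O(N^c)$, where $c\ge d$ and $c/r<\gamma_d+\eta/2$. Put $\zeta=\min(1,\eta/2)/r$. Assume $\epsilon\le1/18$.

**Searching a box.** Assign each term $w_I$ to a $d$-set $E$ of colors containing $\chi(I)$. On the box, this writes $F=\sum_EF_E$, where $F_E$ depends only on the entries chosen from the lists in $E$.

Enumerate the $(nW)^{O(1)}$ possible vectors of values $(t_E)$ whose sum is a target value. For each, form the $r$-partite $d$-uniform hypergraph on the list entries whose edges are the choices with $F_E=t_E$. The box has a hit exactly when one of these hypergraphs has an $r$-clique.

The same test applies to sublists. Halving the lists finds a hit. Deleting each of its $r$ entries in turn tests whether it is unique. We repeat each test enough times to make errors negligible.

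**One trial.** Suppose $p\le u$. Take $N$ from Lemma 1 and put $M=\lceil\log_2(1/\epsilon)\rceil$.

1. Draw a box. Unless it has exactly one hit, return $Y=0$.
2. Let $\sigma$ be the hit. Draw fresh boxes planted at $\sigma$ until one has no other hit, stopping after at most $M$ boxes. If $R$ boxes were drawn, return $Y=N^{-r}Rf(\sigma)$.

By symmetry, step 1 finds a given $\sigma\in A$ with probability $N^rP(\sigma)g(\sigma)$. Also $g(\sigma)\,\mathbb E[R\mid\sigma]=1-(1-g(\sigma))^M$. Hence
$$\mathbb EY=\mathbb E\big[1_Af\,(1-(1-g)^M)\big].$$
By Lemma 1, this is within $2\epsilon u$ of $\mathbb E[1_Af]$.

Moreover, $\mathbb EY^2\le MN^{-r}u$. By Chebyshev's inequality, the average of $\lceil100n^2M/(\epsilon^2uN^r)\rceil$ trials has total error at most $3\epsilon u$, except with probability $1/(100n^2)$.

Since $1/(uN^r)\le(n/\epsilon)^{Cr}u^{-r\zeta}$ and $N\le2u^{-1/r}$, these trials take time $(nW/\epsilon)^{O(1)}u^{-\gamma_d-\eta}$.

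**Choosing $u$.** We may assume $q\ge1/n!$, since either $p\ge1/n!$ or the output is exactly $0$. Start with $u=1$ and estimate $p$, using $f=1$. If the estimate is below $u/3$ and $u>q$, halve $u$ and repeat.

An estimate below $u/3$ implies $p\le u/2$, so the condition $p\le u$ is preserved. There are at most $n^2$ rounds. When we stop,
$$\max(p,q/2)\le u\le6\max(p,q).$$
A last run with the given $f$ has error at most $18\epsilon\max(p,q)$. Rescaling $\epsilon$ completes the proof. ∎

*Proof of the upper bounds in Theorem 1.* Put $T=\sigma([k])$. Both $e(T)$ and $4m\tilde e(T)$ are statistics of degree 2 with $W=n^{O(1)}$. This handles Scoring.

For Detection, estimate the probabilities $p_t=\Pr[F\ge t]$ with the given $q$ and $\epsilon=1/8$. Binary search finds an integer $t$ with $\hat p_t\ge q/2>\hat p_{t+1}$. Then $p_{t+1}\le q$. Since $\hat p_t>0$, we have found a set with $F\ge t$, and we output it. ∎

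We will also need independent variables.

**Lemma 2 (Product Spaces).** *The upper bound in Theorem 3 holds for a uniform $x\in[b]^j$ in place of $\sigma$, with $bj$ in place of $n$.*

*Proof.* Take a permutation of $[bj^2]$ and put $x_i=\sigma(i)\bmod b$ for $i\le j$. Each $x$ has probability $b^{-j}\rho(x)$, where $\rho(x)$ is an explicit product of $j$ factors. Since $\prod_{i<j}(1-i/j^2)\ge1/2$, we have $\rho(x)\in[1/2,2]$. Apply Theorem 3 to $f/(2\rho)$, double the answer, and rescale $\epsilon$. ∎

## Proof of Isolation (Lemma 1)

We show that a random fraction of the positions reveals little more than the same fraction of the information in an event. Write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ with respect to the uniform law. Put $\phi(y)=y\log y-y+1\ge0$.

Our first lemma is a form of entropy subadditivity for permutations; see (Bristiel and Caputo 2024) for a sharp version. We give a short proof using the random-order method of (Radhakrishnan 1997).

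**Lemma 3 (Marginals).** *Let $\nu$ be a law on permutations of $[j]$, and put $x_{iv}=\nu(\sigma(i)=v)$. For $\xi>0$ and $K=e^{2+1/\xi}$,*
$$\Sigma:=\sum_{i,v}x_{iv}\log(jx_{iv})\le(1+\xi)\big(\mathrm{KL}(\nu)+K(1+\log j)\big).$$

*Proof.* Reveal the positions in some order. Let $R_i$ be the sum of $x_{iv}$ over the values $v$ still unused just before $i$ is revealed. The chain rule and the cross-entropy bound show that the entropy of $\nu$ is at most $\sum_i\mathbb E\log(R_i/x_{i\sigma(i)})$.

Now order the positions by independent uniform times. Given $\sigma$, and with $x=x_{i\sigma(i)}$, Jensen's inequality gives
$$\mathbb E\log R_i\le\int_0^1\log(x+t(1-x))\,dt=-1+\psi(x),\qquad \psi(x)=\frac{x\log(1/x)}{1-x},$$
where $\psi(1)=1$. Since $\log j!\ge j\log j-j$, we obtain
$$\mathrm{KL}(\nu)\ge\Sigma-\sum_{i,v}x_{iv}\psi(x_{iv}).$$

We have $\psi(x)\le\min\{1,x(1+\log(1/x))\}$. So entries with $x_{iv}\le K/j$ contribute at most $K(1+\log j)$ to the last sum. Also $\Sigma=j^{-1}\sum\phi(jx_{iv})$ and $\phi(y)\ge y(\log y-1)$. So the other entries contribute at most $\Sigma/(\log K-1)=\xi\Sigma/(1+\xi)$. Rearranging proves the lemma. ∎

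**Lemma 4 (Colors).** *Let $\sigma\sim\nu$. Let $\chi$ be an independent uniform coloring of the positions with at most $r$ colors. Given $\chi$, let $\mathrm{KL}_\chi$ be the relative entropy between the laws of $\chi\circ\sigma^{-1}$ under $\nu$ and under the uniform measure. For every $\xi>0$,*
$$\mathbb E\,\mathrm{KL}_\chi\le\xi\,\mathrm{KL}(\nu)+re^{1+r/\xi}.$$

*Proof.* Reveal $\sigma^{-1}(1),\sigma^{-1}(2),\dots$ in turn. Consider a step with $j$ positions left. Let $y$ be the conditional law of the next position, which does not depend on $\chi$. Let $j_a$ be the number of remaining positions of color $a$, and let $y(a)$ be their total probability.

Under the uniform measure, the next color has law $(j_a/j)_a$. This depends only on $\chi$ and the colors revealed so far. By the chain rule and convexity, the step contributes at most the expected relative entropy of $(y(a))_a$ with respect to $(j_a/j)_a$. That is at most the expectation of
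$$\sum_{a:j_a>0}\frac{(y(a)-j_a/j)^2}{j_a/j}.$$

Given $j_a$, the positions of color $a$ form a uniform subset of the remaining ones. So $y(a)$ has mean $j_a/j$ and variance at most $(j_a/j)V$, where $V=\sum_i(y_i-1/j)^2\le1$. The step therefore contributes at most $r\,\mathbb EV$.

The ratio $\phi(z)/(z-1)^2=\int_0^1\frac{1-t}{1+t(z-1)}\,dt$ is decreasing in $z$. Comparing $z=jy_i$ with $z=j$ gives $V\le\mathrm{KL}(y)/(\log j-1)$ for $j\ge3$. Thus $rV\le\xi\,\mathrm{KL}(y)$ when $j\ge e^{1+r/\xi}$.

The terms $\mathbb E\,\mathrm{KL}(y)$ sum to $\mathrm{KL}(\nu)$, and each of the other steps contributes at most $r$. ∎

For a set of colors $U\subsetneq[r]$, put $I_U=\chi^{-1}(U)$. Let $\mathcal F_U$ record $\chi$, all the sets $\sigma(I_a)$, and the restriction $\sigma|_{I_U}$. Below, $P(\cdot\mid\mathcal F_U)$ always means conditional probability under the uniform measure.

**Lemma 5 (Balance).** *Fix $r\ge2$ and $0<\zeta\le1$. There is $C_0$ with the following property. If $\sigma$ is uniform on a nonempty set $B$ and $\chi$ is independent, then with probability at least $7/8$,*
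$$P(B\mid\mathcal F_U)\le n^{C_0}P(B)^{1-|U|/r-\zeta}\qquad\text{for all }U\subsetneq[r].$$

*Proof.* Put $L=\log(1/P(B))$, $\theta=2^{-r}/24$, and $\xi=\zeta/(6+1/\theta)$. Bounded $n$ can be absorbed in $C_0$, because $P(B)\ge1/n!$. Fix $U$.

**Revealing positions.** Reveal $\sigma$ at the positions in a uniformly random order. Let $H_t$ be minus the logarithm of the conditional $P$-probability of $B$ after $t$ steps. Then $H_0=L$ and $H_n=0$.

After $t$ steps, the rest of $\sigma$ is a bijection on $j=n-t$ points, and its law has relative entropy $H_t$. Let $x_{iv}$ be its marginals. If the next step reveals $\sigma(i)=v$, then $H_t-H_{t+1}=\log(jx_{iv})$. By Lemma 3, the conditional mean $\lambda_t$ of this decrement satisfies
$$0\le\lambda_t=j^{-2}\sum_{i,v}\phi(jx_{iv})\le\frac{(1+\xi)(H_t+b)}{n-t},\qquad b=K(1+\log n).\tag{1}$$

The identity $y\log^2y=2\phi(y)+\int_1^y\log^2z\,dz$ gives $y\log^2y\le(2+\log n)\phi(y)$ on $[0,n]$. So the conditional second moment of the decrement is at most $(2+\log n)\lambda_t$.

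Write $L-H_t=S_t+M_t$, where $S_t=\sum_{i<t}\lambda_i$ and $M_t$ is a martingale. Since $\mathbb ES_n=L$, we have $\mathbb EM_n^2\le(2+\log n)L$. By Kolmogorov's inequality, with probability at least $1-\theta$,
$$\max_t|M_t|\le a:=\sqrt{(2+\log n)L/\theta}\le\xi L+O(\log n).$$

On this event, put $\Lambda=L+a+b$. Then (1) gives $\lambda_t\le(1+\xi)(\Lambda-S_t)/(n-t)$. We claim that $S_t\le(1+\xi)\Lambda t/n$ for $t<n$. For the inductive step we have $n-t\ge2$, and there are two cases.

- **Case 1:** $S_t\ge\Lambda t/n$. Then $\lambda_t\le(1+\xi)\Lambda/n$.
- **Case 2:** $S_t<\Lambda t/n$. The bound $S_t+(1+\xi)(\Lambda-S_t)/(n-t)$ on $S_{t+1}$ is nondecreasing in $S_t$. So it is at most $\Lambda t/n+(1+\xi)\Lambda/n$.

This proves the claim. Thus $L-H_t\le(1+\xi)\Lambda t/n+a$ for all $t\le n$, the case $t=n$ being trivial.

We may generate $I_U$ as the first $t$ positions in the order, for an independent $t\sim\mathrm{Bin}(n,|U|/r)$. For large $n$, we have $t/n\le|U|/r+\xi$ with probability at least $1-\theta$. So with probability at least $1-2\theta$,
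$$\log\frac{P(B\mid\sigma|_{I_U})}{P(B)}\le\Big(\frac{|U|}r+6\xi\Big)L+O(\log n).\tag{2}$$

**Revealing colors.** Condition on $I_U$, on its colors, and on $\sigma|_{I_U}$. The other positions have independent uniform colors in $[r]\setminus U$. By Bayes' rule,
$$Q=P(B\mid\mathcal F_U)/P(B\mid\sigma|_{I_U})$$
is the likelihood ratio whose expected logarithm is bounded in Lemma 4. Since $\mathbb EH_t\le L$, we get $\mathbb E\log Q\le\xi L+O(1)$.

Also $\mathbb E[1/Q]\le1$, so the negative part of $\log Q$ has mean at most $1$. Markov's inequality gives $\log Q\le\xi L/\theta+O(1)$ with probability at least $1-\theta$.

Add this to (2), and take a union bound over $U$. ∎

*Proof of Lemma 1.* Let $B=\{\sigma\in A:g(\sigma)<1/2\}$, and suppose that $P(B)>\epsilon u$. Plant the box at a uniform $\sigma\in B$. For each $U$,
$$\mathbb E\,\frac{P(A\mid\mathcal F_U)}{P(B\mid\mathcal F_U)}\le\frac{P(A)}{P(B)}.$$
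Combine Markov's inequality with Lemma 5. With probability at least $3/4$, every $U\subsetneq[r]$ satisfies
$$P(A\mid\mathcal F_U)\le2^{r+3}n^{C_0}u\,P(B)^{-|U|/r-\zeta}\le K_1u^{1-|U|/r},$$
where $K_1=2^{r+3}n^{C_0}\epsilon^{-1}u^{-\zeta}$.

There are $(N-1)^{r-|U|}$ points that use the first entry in exactly the lists in $U$. Given $\sigma$ and $\chi$, each is a hit with probability $P(A\mid\mathcal F_U)$.

Take $C=C_0+2r+6$, so that $(N-1)u^{1/r}\le1/(2^{r+3}K_1)$. On the event above, the conditional expected number of other hits is at most
$$K_1\sum_{U\subsetneq[r]}\big((N-1)u^{1/r}\big)^{r-|U|}\le1/8.$$
So the mean of $g$ on $B$ is at least $5/8$, which contradicts the definition of $B$. ∎

## Proof of the Sparse Upper Bound (Theorem 2)

We split each $k$-set into a small *core* and many small components. The components are counted by a series expansion. The cores lie in a space with about $(n/k)^\kappa$ choices per node, and we run BoxTail on that space.

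It suffices to estimate $p$ within $O(\epsilon)(p+q)$, for given $q\le1$ and $\epsilon\le1/4$, in time $(n/\epsilon)^{O(1)}q^{-\gamma\kappa-\eta}$. We can then rescale $\epsilon$ and halve $q$ until the estimate exceeds $2q$.

Fix a small $\zeta\le(1-\kappa)/8$, and define:
$$\delta=k/n,\qquad \Delta=\delta^{-\kappa},\qquad \Theta=\delta^{\kappa+\zeta},\qquad D=\lceil\delta^{-\kappa-2\zeta}\rceil,$$
$$s=\Big\lceil\frac2{(1-\alpha)\zeta}\Big\rceil,\qquad L=\log\frac n{\epsilon q},\qquad J=\Big\lceil\frac{2L}{(1-\kappa)\log(1/\delta)}\Big\rceil.$$
Since $\delta\le n^{\alpha-1}$, we have $n^{2/s}\le\delta^{-\zeta}$. Also $\delta^{(1-\kappa)J/2}\le e^{-L}$.

We assume throughout that $n$ is large in terms of $\kappa,\alpha,\zeta$; otherwise we enumerate all sets. We will use that a fixed set of $j$ nodes lies in $T$ with probability at most $\delta^j$.

### Spreading the Small Components

A *piece* is a connected set of at most $s$ nodes. Its *type* $\tau$ is its number of nodes together with its number of edges. There are at most $s^3$ types.

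For a set $H$ of nodes, let $\mathcal C_\tau$ be the family of pieces of type $\tau$ that miss $H$. Let $\theta_\tau$ be the largest fraction of $\mathcal C_\tau$ containing any one node. We ignore empty families.

Start with $H=\emptyset$. While some $\theta_\tau>\Theta/J$, add a node attaining it to $H$. Each step shrinks a family of size at most $n^s$ by a factor $1-\Theta/J$ or better. So at the end,
$$|H|\le s^3\big(1+(J/\Theta)s\log n\big)\le JD,\qquad\theta_\tau\le\Theta/J.\tag{3}$$

A set is a *core* if each of its components meets $H$ or has more than $s$ nodes. Every $T$ splits uniquely into a core and further components that are pieces missing $H$. Let $n_\tau$ count these pieces by type. Call the vector $\mathbf n=(n_\tau)$ *admissible* if $n_\tau\theta_\tau\le\Theta$ for all $\tau$.

**Lemma 6 (Counts).** *The vector $\mathbf n$ of $T$ is admissible with probability at least $1-s^3e^{-L}$.*

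*Proof.* Fix a type with $i$ nodes. A node lies in at most $(e\Delta)^{i-1}$ connected $i$-sets (Borgs et al. 2013), so $|\mathcal C_\tau|\theta_\tau\le(e\Delta)^{i-1}$.

Let $y$ be the least integer above $\Theta/\theta_\tau$. By (3), $y>J$. Since $e\Delta\delta\le1$,
$$\Pr[n_\tau\ge y]\le\Big(\frac{e|\mathcal C_\tau|\delta^i}y\Big)^y\le\Big(\frac{e\delta}\Theta\Big)^y\le\delta^{(1-\kappa)J/2}\le e^{-L}.$$
Sum over the types. ∎

### Computing $Z_X$

Write $N[X]$ for $X$ together with its neighbors. For a fixed $\mathbf n$, let $Z_X$ count the sets that avoid $H\cup N[X]$ and whose components are exactly $n_\tau$ pieces of each type $\tau$.

We use the Mayer expansion with fixed particle numbers, as in (Pulvirenti and Tsagkarogiannis 2012). We turn it into an algorithm by the method of (Barvinok 2016; Helmuth, Perkins, and Regts 2020).

**Lemma 7 (Small Components).** *Let $\mathbf n$ be admissible, with $\sum n_\tau\le n$, and let $|X|\le J$. Then $0<e^{-J}Z_\emptyset\le Z_X\le Z_\emptyset$. Moreover, $Z_X$ can be approximated within a factor $1\pm\epsilon$ in deterministic time $(n/\epsilon)^{O(1)}$.*

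*Proof.* Create $n_\tau$ slots of each type $\tau$. Fill each slot $a$ with an independent uniform piece $x_a\in\mathcal C_\tau$. Two pieces *conflict* if they intersect or are adjacent. Let $E_a$ be the event that $x_a$ meets $N[X]$. Then
$$Z_X=\prod_\tau\frac{|\mathcal C_\tau|^{n_\tau}}{n_\tau!}\cdot\Pr[\text{no conflict and no }E_a].$$

By (3) and admissibility, $\Pr[E_a]\le2\delta^\zeta$ and $\sum_a\Pr[E_a]\le2s^3\delta^\zeta J\le J/4$.

A slot $a$ of type $\tau$ conflicts with any fixed piece with probability at most $\rho_a:=2s(\Delta+1)\theta_\tau$. The factor $2$ keeps this true after conditioning on the complement of $E_a$. Furthermore, $\sum_a\rho_a\le\rho:=4s^4\delta^\zeta$.

**Comparison.** The conflict events and the events $E_a$ that involve any one slot have total probability at most $1/8$. So the Local Lemma applies, with each event's parameter equal to twice its probability. It shows that conditioning on the failure of any of the other events at most doubles the probability of an event (Alon and Spencer 2016, proof of Lemma 5.1.1). Hence $Z_\emptyset>0$ and
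$$1\ge Z_X/Z_\emptyset\ge\prod_a(1-2\Pr[E_a])\ge e^{-J}.$$

**Approximation.** The probabilities $\Pr[E_a]$ are explicit, so condition each slot on avoiding $N[X]$. For a set $I$ of at least two slots, let $w(I)$ be the expected sum of $(-1)^{\#\text{edges}}$ over the connected spanning subgraphs of the conflict graph on $I$. By inclusion–exclusion, the probability of no conflict is $\Phi(1)$, where
$$\Phi(z)=\sum_{\mathcal I}\prod_{I\in\mathcal I}w(I)z^{|I|-1}$$
and $\mathcal I$ runs over families of disjoint sets of slots.

The alternating sum is at most the number of spanning trees in absolute value (Penrose 1967). Root these trees at $a$, and integrate from the leaves. By Cayley's formula,
$$\sum_{I\ni a,\ |I|=i+1}|w(I)|\le(i+1)^{i-1}\frac{\rho^i}{i!}\le(e\rho)^i.$$

The criterion of Kotecký and Preiss (1986) says that $\Phi(z)\ne0$ if $\sum_{I\ni a}|w(I)||z|^{|I|-1}e^{|I|}\le1$ for every $a$. This holds for $|z|\le R:=1/(30\rho)$, and $R\ge n^{(1-\alpha)\zeta/2}$.

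Since $\Phi$ has degree at most $n$, factoring it shows that the order-$i$ Taylor polynomial of $\log\Phi$ has error at most $n/((R-1)R^i)$ at $z=1$. So some $i=O(1+\log(1/\epsilon)/\log n)$ suffices.

The first $i$ coefficients of $\Phi$ involve at most $2i$ slots at a time. Each $w(I)$ follows by Möbius inversion from the no-conflict probabilities of subsets of $I$. Enumeration therefore takes time $n^{O(si)}=(n/\epsilon)^{O(1)}$. ∎

### Encoding the Cores

**Lemma 8 (Templates).** *The cores of size $j\ge1$ can be partitioned into at most $2^{5j+J}\delta^{-\zeta j}$ explicitly indexed classes. Each class is in explicit bijection with a subset of $[D]^j$. After grouping the coordinates into groups of size at most $s$, membership in this subset is a conjunction of conditions on at most two groups. On this subset, the mass is a sum of terms involving at most two groups.*

*Proof.* The *roots* of a core $X$ are the nodes of $X\cap H$ and the least node of each component missing $H$. List the roots in increasing order. Then process the listed nodes in turn, appending their unlisted neighbors in $X$ in increasing order.

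This gives a listing $v_1,\dots,v_j$ and a rooted forest on $[j]$ with a nondecreasing parent function. The *shape* is this forest, with the roots in $H$ marked. There are at most $(j+1)2^j4^j\le16^j$ shapes. We consider only shapes in which each tree with an unmarked root has more than $s$ indices.

Given a shape, a sequence is the listing of a core with that shape exactly when all of the following hold.

1. Its nodes are distinct, and $v_i\in H$ exactly when $i$ is a marked root.
2. The roots are increasing, and so are the children of each index.
3. The parent of a nonroot $i$ is the least $i'$ with $v_{i'}$ adjacent to $v_i$.
4. A tree with an unmarked root has no edge of $G$ to another tree, and its root is its least node.

Necessity is clear. Conversely, conditions 1, 3, and 4 show that the set is a core with the stated roots. Conditions 2 and 3 then force the search to reproduce the sequence. Each condition is a conjunction of constraints on at most two nodes.

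Next choose *anchors* from the shape by a fixed rule. Repeatedly take a deepest index whose remaining subtree has more than $s$ indices, make it an anchor, and set that subtree aside. Make the unmarked roots anchors as well. There are at most $2j/s$ anchors, and deleting them leaves trees of size at most $s$. These trees and the individual anchors are the *groups*.

By (3), we can cut $H$ into $J$ consecutive blocks of at most $D$ nodes. The *template* of $X$ consists of its shape, the nodes at its anchors, and the block numbers of its marked roots. The block numbers are nondecreasing, so there are at most $16^jn^{2j/s}2^{j+J}$ templates. These index the classes.

Give each index a coordinate in $[D]$. For an anchor, it is $1$. For any other root, it is the position of the node in its block. For any other index, it is the position of the node in its parent's adjacency list.

Given the template, each node is determined by the coordinates of its own group. Conditions 1–4 and the adjacency of two nodes therefore involve at most two groups. The requirements that the coordinates are legal and agree with the template involve one group. ∎

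In particular, for $j>J$, the core of $T$ has size $j$ with probability at most
$$(64\,\delta^{1-\zeta}D)^j\le\delta^{(1-\kappa)j/2}.$$
Together with Lemma 6, this shows that we lose at most $(s^3+1)e^{-L}\le\epsilon q$ by discarding cores larger than $J$ and inadmissible vectors.

### Summing Over the Cores

A *case* consists of a template of size $j\le J$, a mass for the core, and an admissible $\mathbf n$. We keep the cases with total size $k$ and total mass at least $e(S)$. Their number is at most
$$\Gamma=n^{O(1)}2^{6J}\delta^{-\zeta J}.$$

Fix a case, and let $\mathcal X$ be its family of cores. Its contribution to $p$ is $\sum_{X\in\mathcal X}Z_X/\binom nk$. Let $z_X$ be the approximation to $Z_X/\binom nk$ from Lemma 7. The case $j=0$ needs nothing more.

The sets counted by $Z_X$ extend $X$ to distinct $k$-sets, so $Z_X/\binom nk\le\delta^j$. Hence, for $X\in\mathcal X$,
$$\tfrac12e^{-J}z_\emptyset\le z_X\le2\min(z_\emptyset,\delta^j).\tag{4}$$

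Treat each group as one variable, padded with unused coordinates to have alphabet $[D]^s$. Let $F$ be the mass plus $j^2+1$ times the number of violated conditions. By Lemma 8, $\mathcal X$ corresponds to an event $A$ that fixes the value of this statistic of degree 2. Its probability is $|\mathcal X|/D^j$.

Put $f=z_X/(2z_\emptyset)$ on $A$. Then $\sum_{X\in\mathcal X} z_X=2D^jz_\emptyset\,\mathbb E[1_Af]$. Apply Lemma 2 with $\zeta$ in place of $\eta$, with accuracy $\epsilon e^{-J}$, and with $q$ replaced by
$$q'=\min\Big\{1,\ \max\Big\{D^{-j},\ \frac q{\Gamma(D\delta)^j}\Big\}\Big\}.$$

**Error.** If $\mathcal X$ is empty, the output is exactly $0$. Otherwise, (4) bounds the error by
$$2\epsilon e^{-J}z_\emptyset\max(|\mathcal X|,D^jq')\le8\epsilon\max\Big(\sum_{X\in\mathcal X}z_X,\ q/\Gamma\Big).$$
Summing over the cases gives total error $O(\epsilon)(p+q)$.

**Time.** Write $D=\delta^{-\kappa'}$, so that $\kappa'\le\kappa+3\zeta<1$. A minimum is at most a weighted geometric mean, so
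$$\min\{D^j,\Gamma(D\delta)^j/q\}\le(D^j)^{1-\kappa'}\big(\Gamma(D\delta)^j/q\big)^{\kappa'}=(\Gamma/q)^{\kappa'}.$$
Thus $1/q'\le(\Gamma/q)^{\kappa'}$. The total time is at most
$$\Gamma\,(ne^J/\epsilon)^{O(1)}\,(\Gamma/q)^{\kappa'(\gamma+\zeta)}.$$

Finally, $J\le3L/((1-\kappa)\log(1/\delta))$. So $\delta^{-\zeta J}\le e^{3\zeta L/(1-\kappa)}$, and every factor $e^{O(J)}$ is at most $e^{\zeta L}$ for large $n$. The time is therefore
$$(n/\epsilon)^{O(1)}q^{-\gamma\kappa-O(\zeta/(1-\kappa))},$$
where the last implied constant is absolute. Choosing $\zeta$ small completes the proof. ∎

## Proof of Optimality (Theorems 1–3)

Fix $r\ge3$ and an $N$-node instance of $r$-Clique. Suppose that Scoring can be solved in time $(n/\epsilon)^Cp^{-\beta}$.

**Mass.** Add a disjoint $r$-clique $S$, so that $n=N+r$. The value of $p$ is $1/\binom nr$ if the instance has no $r$-clique, and at least twice that otherwise. Accuracy $\epsilon=1/4$ distinguishes these cases in time $O(N^{C+\beta r})$.

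Hence $\gamma\le\max(2,C+\beta r)/r$. Letting $r\to\infty$ gives $\beta\ge\gamma$. The same construction with $d$-uniform hypergraphs proves the last claim of Theorem 3.

**Sparse graphs.** Also add isolated nodes until $n=r\lceil N^{1/\kappa}\rceil$. For large $N$, this input satisfies the conditions of Theorem 2. The time is $O(N^{(C+\beta r)/\kappa})$, so $\beta\ge\gamma\kappa$.

**Adjusted mass.** In a regular graph, mass and adjusted mass rank the $r$-sets identically. So it suffices to make the graph regular with $O(N)$ nodes.

Take the standard $r$-partite version of the instance, with one copy of the node set in each part, and add a disjoint $r$-clique $S$. All degrees are at most $h=rN$. Pad each part with isolated nodes to size $4h$, and take two copies of the resulting graph.

Join the two copies of each part by a bipartite graph in which both copies of $v$ have degree $2h-\deg(v)$. These degrees lie in $[h,2h]$. Such a graph exists by the Gale–Ryser criterion, since $2ht\le4h\min(h,t)$ for $t\le2h$.

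The result is regular, and no new edge lies in a triangle. It has exactly two $r$-cliques if the instance has none, and at least four otherwise. The argument for mass now applies.

**Detection.** Taking $q<1/\binom nr$ forces the output to be an optimal $r$-set. Apply this to the constructions above without the added clique. It decides $r$-Clique in time $O(N^{C+\beta r})$, so again $\beta\ge\gamma$. ∎

## Conclusion

The exponent of scoring a dense subgraph with a guarantee equals the clique exponent $\gamma$. Under the degree and size bounds of Theorem 2, it equals $\gamma\kappa$. These are equivalences; they do not prove that $\gamma>0$. The polynomial factors grow as $\eta$ decreases, and we make no claim about practical speed. We have not extended Theorem 2 to adjusted mass, to weighted edges, or to graphs with a few hubs of larger degree.
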